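# A SHORT PROOF OF THE COINCIDENCE THEOREM FOR ATTRACTION SET-TREES WITH MIXED GAUGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fliege's theorem on attraction set-trees concerns unconstrained minisum multifacility location problems with positive weights and mixed, possibly asymmetric, gauges. If the facilities in the root of such a tree share a location, then moving all facilities of the tree to that location does not increase the cost. The theorem also gives a criterion for a strict decrease, and it yields coincidences at every minimum in which the root facilities coincide. All three assertions are obtained here from one estimate, proved by summing a single triangle inequality over the edges. No induction on the tree and no auxiliary coincidence theorem is needed.

**Keywords:** Multifacility location, coincidence, attraction set-trees, gauges.

In a minisum multifacility location problem, new facilities are placed among fixed ones so that a weighted sum of distances is as small as possible. Facilities that are known to coincide at an optimum can be merged before the problem is solved. Fliege [1, Theorem 3.12] gave a sufficient condition for this when every interaction has its own gauge. His proof moves the facilities set by set along a tree. The proof below moves them all at once. Sections 1 and 2 fix the setting of [1], and Section 3 contains the theorem and its proof.

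## 1 Preliminaries

### 1.1 Gauges

**Definition 1.1 (Gauges)** A *gauge* on $\mathbb R^N$ is a function $\gamma(y)=\inf\{\lambda>0\mid y\in\lambda B\}$, where $B$ is a compact convex neighbourhood of $0$.

Only the following standard properties are needed:

$$\gamma(0)=0,\qquad \gamma(y)>0\quad(y\ne0),\qquad \gamma(y+y')\le\gamma(y)+\gamma(y').$$

Positive multiples of a gauge $\gamma$ are gauges. So is $y\mapsto\gamma(-y)$, which may differ from $\gamma$.

### 1.2 Graphs

For a directed graph $(F,E)$ and sets $U_1,U_2\subseteq F$, write

$$E(U_1,U_2):=E\cap(U_1\times U_2),\qquad \boldsymbol E(U_1,U_2):=E(U_1,U_2)\cup E(U_2,U_1).$$

Braces around single nodes are omitted.

## 2 Formulation of the Problem

Let $G=(F,E)$ be a finite directed graph. Its nodes are divided into *fixed facilities* $a\in A$, with given locations $x_a\in\mathbb R^N$, and *new facilities* $v\in V$. Each edge $e$ carries a weight $\omega_e$ and a gauge $\gamma_e$. As in [1], the weights are positive, and $G$ has neither loops nor pairs of opposite edges. Weight and gauge are combined into the gauge

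$$c_e:=\omega_e\gamma_e .$$

A *placement* is a family $x=(x_f)_{f\in F}$ of points of $\mathbb R^N$ that takes the given values on $A$. For an edge $e=(f,g)$ put $x_e:=x_f-x_g$.

**Definition 2.1 (Multifacility Location Problem)** The *minisum problem with mixed gauges* asks for a placement that minimizes

$$\Psi(x):=\sum_{e\in E}c_e(x_e).$$

To *reverse* an edge $e=(f,g)$ means to replace it by $(g,f)$, carrying the gauge $y\mapsto c_e(-y)$. This does not change the cost of that edge in any placement. The same operation is used in [1, Section 2] to merge opposite edges.

## 3 Conditions for Coincidence

Deducing coincidence from a dominant weight and the triangle inequality goes back to Witzgall's majority theorem [7]. Juel and Love [3] gave conditions for several new facilities, and Lefebvre, Michelot and Plastria [4] extended them by means of attraction trees. The next two definitions restate Fliege's generalization [1, Definitions 3.1 and 3.9–3.11]. The only addition is a name for the difference between the two sides of his attraction inequality.

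**Definition 3.1 (Attraction)** Let $W_1\subseteq F$ and $W_2\subseteq V$ be nonempty and disjoint, with $|W_1\cap A|\le1$, and put $U:=F\setminus(W_1\cup W_2)$. The *surplus* of $w\in W_2$ is the function

$$s_w(y):=\sum_{e\in E(W_1,w)}c_e(y)+\sum_{e\in E(w,W_1)}c_e(-y)-\sum_{e\in E(w,U)}c_e(y)-\sum_{e\in E(U,w)}c_e(-y).\tag{1}$$

The set $W_1$ *attracts* $W_2$ if $s_w(y)\ge0$ for all $w\in W_2$ and $y\in\mathbb R^N$. If moreover some $w\in W_2$ has $s_w(y)>0$ for all $y\neq0$, the attraction is *strict* and $w$ is a *witness*.

**Definition 3.2 (Attraction Set-Trees)** Let $\mathcal O\subseteq F$, the *outer part*, which may be empty. Let $T$ be a rooted tree whose nodes are sets forming a partition of $F\setminus\mathcal O$. Denote its root by $R$ and the father of a set $W\ne R$ by $\operatorname{pre}(W)$. Assume that $T$ is *compatible with* $\Psi$, that is,

$$|R\cap A|\le1\qquad\text{and}\qquad M:=F\setminus(R\cup\mathcal O)\subseteq V.$$

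The *cleaned up graph* is $G':=(F,E')$, where

$$E':=\boldsymbol E(\mathcal O,F)\cup\bigcup_{W\ne R}\boldsymbol E(W,\operatorname{pre}(W))$$

and the union runs over the nonroot sets of $T$. The edges in $S:=E\setminus E'$ are *suppressed*. The tree $T$ is an *attraction set-tree* if $\operatorname{pre}(W)$ attracts $W$ in the graph $G'$ for each of its sets $W\ne R$.

From now on, for a facility $w\in M$ lying in the set $W$ of $T$, the surplus $s_w$ and the word "witness" refer to the pair $(\operatorname{pre}(W),W)$ in $G'$. Assertions (a)–(c) below are the full statement of [1, Theorem 3.12].

**Theorem 3.3** *Let $T$ be an attraction set-tree, and let $x$ be a placement with $x_r=z$ for all $r\in R$. Define the placement $\hat x$ by $\hat x_f:=x_f$ for $f\in\mathcal O$ and $\hat x_f:=z$ otherwise. Then*

$$\Psi(x)-\Psi(\hat x)\ \ge\ \sum_{w\in M}s_w(z-x_w)+\sum_{e\in S}c_e(x_e).\tag{2}$$

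*In particular:*

*(a) $\Psi(\hat x)\le\Psi(x)$.*

*(b) If some witness $w$ has $x_w\ne z$, then $\Psi(\hat x)<\Psi(x)$.*

*(c) If $x$ minimizes $\Psi$, then $x_f=x_g$ for every suppressed edge $(f,g)$.*

**Proof:** Reversing an edge changes neither its cost nor any surplus, since in (1) it at most moves a term between the two sums of the same sign. So assume that every edge of $E'$ either runs from a father set to a child set or ends in $\mathcal O$. In $G'$, the edges joining $w\in M$ to its father set now enter $w$. All its other edges leave $w$, towards a child set or $\mathcal O$. Thus (1) reads

$$s_w=\sum_{e\in E'(F,w)}c_e-\sum_{e\in E'(w,F)}c_e.\tag{3}$$

Let $y_f:=\hat x_f-x_f$ be the displacement of $f$. It equals $0$ on $R\cup\mathcal O$ and $z-x_f$ on $M$. Every edge $e=(f,g)\in E'$ has $\hat x_e=0$ (if it runs from father to child) or $y_g=0$ (if it ends in $\mathcal O$). Hence

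$$c_e(\hat x_e)+c_e(y_g)=c_e(\hat x_e+y_g)=c_e(x_e+y_f)\le c_e(x_e)+c_e(y_f).\tag{4}$$

Sum over $E'$ and collect the terms at each facility, using (3):

$$\sum_{e\in E'}\bigl(c_e(x_e)-c_e(\hat x_e)\bigr)\ \ge\sum_{e=(f,g)\in E'}\bigl(c_e(y_g)-c_e(y_f)\bigr)=\sum_{w\in M}s_w(z-x_w).$$

A suppressed edge has no end in $\mathcal O$, so $\hat x_e=0$ and it contributes exactly $c_e(x_e)$ to $\Psi(x)-\Psi(\hat x)$. This proves (2).

Every term on the right of (2) is nonnegative, which gives (a). In (b), the term of the witness is positive. In (c), the left side is at most $0$, so all terms vanish and $x_e=0$ for $e\in S$. □

The proof in [1] first establishes a theorem for two sets by distinguishing five classes of edges. It then introduces a second objective function on the cleaned up graph and applies that theorem repeatedly along the tree, through a sequence of intermediate placements. Two further chains of inequalities restore the suppressed edges.

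Unrolling that iteration leads to the same instances of the triangle inequality as above. The simplification is that, once the edges are directed away from the root, all these instances take the single form (4), which involves only the initial and the final placement. The iteration, the second objective function and the preliminary theorem can then be dropped. That theorem, [1, Theorem 3.3], becomes a special case.

**Corollary 3.4** *Let $W_1$ attract $W_2$ in $G$, and let $x$ be a placement equal to $z$ on $W_1$. Moving all facilities of $W_2$ to $z$ does not increase $\Psi$, and it strictly decreases $\Psi$ if some witness is not yet at $z$. If $x$ minimizes $\Psi$, then $x_u=x_v$ for all $(u,v)\in E(W_2,W_2)$.*

**Proof:** Take the tree with root $W_1$ and single child $W_2$. Its suppressed edges are those inside $W_1$ or inside $W_2$. None of them occurs in (1), so Theorem 3.3 applies. □

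Estimate (2) can hold with equality while all its terms are positive.

**Example 3.5** Let $N=1$, let every $\gamma_e$ be the absolute value, and take $A=\{a,b\}$ with $x_a=0$, $x_b=1$, and $V=\{u,w\}$. Give the edges $(a,u),(u,w),(w,b),(a,w)$ the weights $3,2,1,1$. The path $\{a\},\{u\},\{w\}$, rooted at $\{a\}$, is an attraction set-tree with $\mathcal O=\{b\}$ and $S=\{(a,w)\}$, because $s_u(y)=s_w(y)=|y|$. For $0<x_u\le x_w\le1$, both sides of (2) equal $x_u+2x_w$.

Inequality (4) may be read as shifting cost between an edge and its ends, after which the improvement can be checked term by term. This is a known principle in discrete energy minimization. Shekhovtsov [6, Statement 2 and Theorem 1] develops it for improving mappings on finite label sets. In the present problem the shifts are the explicit quantities $c_e(y_f)$ and $c_e(y_g)$.

Later work on coincidence includes [2] and [5]. The full texts of [2]–[5] and [7] were not available for this note, so the comparison of proofs is with [1], which describes its argument as following that of [4]. No shorter earlier proof of the theorem for set-trees with mixed gauges is known to the author.
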